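\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Gap Width Versus Dimension\\ in Residually Separable $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\l}opotek proposed to reconcile $k$-means with Kleinberg's axioms at two costs: wide gaps and high dimension.
We prove how far one cost can be exchanged for the other under his residual separability condition.
For clusters of $m$ points, widening the gap lowers the necessary dimension steadily from $m-1$ to $m/2$, and there the exchange almost stops.
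We find its exact asymptotic rate just past this barrier, by solving the corresponding second moment problem for sphere packings.
\end{abstract}

\section{Introduction}

No clustering function satisfies all three axioms of Kleinberg \cite{Kl}, namely richness, scale-invariance and consistency.
K{\l}opotek \cite{K22} therefore restricts attention to datasets with evident clusters and studies $k$-means on them.
For a partition $\Gamma=\{C_1,\dots,C_k\}$ of $n$ points, the $k$-means quality function is
\[
Q(\Gamma)=\sum_{C\in\Gamma}\sum_{x\in C}|x-\mu(C)|^2
=\sum_{C\in\Gamma}\frac1{2|C|}\sum_{x,y\in C}|x-y|^2 ,
\]
where $\mu(C)$ is the centroid.
Let $\sigma$ be the least distance in the dataset, and let $\gamma\sigma$ be the least distance between points of different clusters.
We call $\gamma$ the \emph{relative gap}.

His first condition, variational separability, is $\gamma^2\sigma^2>2Q(\Gamma)$. It forces $\gamma^2>n-k$.
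His second, residual separability, subtracts from $Q$ the cost that no partition can avoid.
It permits a gap that does not grow with the cluster size, and it is the condition designed to survive embedding into Euclidean space.
He observes that this embedding tends to be high-dimensional.

We ask whether a better construction could have both a narrow gap and a low dimension.
Take $k$ clusters of $m$ points each, and write $\gamma^2=\kappa(1+k\rho)$, where $\kappa\in\{1,2\}$ is the constant in Definition \ref{def:sep} below.
We prove that the least dimension $D^*$ of a residually separable dataset with these parameters is
\[
D^*=\begin{cases}
(1-\rho/2)\,m\ \text{ to within } 1, & 0<\rho\le1,\\[2pt]
m/2-(\rho-1+o(1))\sqrt{m/32}, & \rho>1\text{ fixed},\\[2pt]
m/2-\Theta(\rho\sqrt m), & 2\le\rho\le m^{1/8},\\[2pt]
m/2-\Theta(m^{7/8}), & \rho=m^{1/4}.
\end{cases}
\]
Moreover, $D^*\ge m/2-O(\rho^{3/2}\sqrt m)$ for all $\rho\ge1$.
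The fourth line comes from an algebraic construction, and it shows that the law in the third line eventually fails.

Section \ref{sec:prev} reviews earlier work.
Section \ref{sec:res} reduces the question to a single cluster.
Section \ref{sec:barrier} proves the general lower bound, and Section \ref{sec:con} gives the constructions.
Section \ref{sec:anti} contains the main argument, which yields the sharp lower bounds.
Section \ref{sec:dim} derives the formulas for $D^*$.
Sections \ref{sec:disc} and \ref{sec:concl} discuss the outcome and what remains open.

\section{Previous Work}\label{sec:prev}

Residual separability was introduced in \cite{K22} as a certificate of $k$-means optimality, and its threshold was lowered by a factor $\sqrt2$ in \cite{K23}.
Both papers restore Euclidean distances by adding a constant to all squared distances, an operation studied by Roth et al.\ \cite{Roth}.
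We know of no earlier lower bound on the dimension of residually separable data.
If only the value of $Q$ matters, a small dimension is enough: Makarychev, Makarychev and Razenshteyn \cite{MMR} preserve the cost of every $k$-partition within a factor $1+\eps$ in dimension $O(\eps^{-2}\log(k/\eps))$.

Our question turns out to be equivalent to minimizing the second moment of $m$ equal non-overlapping balls in $\R^D$.
Graham and Sloane \cite{GS} studied this problem in the plane.
Sloane, Hardin, Duff and Conway \cite{SHDC} found putative optima in dimensions three and four.
The recent preprint \cite{SM} studies it through optimality conditions at the contacts.
We know that preprint only in part, and we claim no priority for the elementary Theorem \ref{th:small}.
Our contribution concerns $m=2D+j$ points with $j>0$ and $D$ large.

In that range the closest results concern points on a sphere.
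Rankin \cite{Ra} proved that at most $2D$ unit vectors in $\R^D$ have pairwise non-positive inner products.
Answering a question of Bukh and Cox \cite{BC}, Balla \cite{Ba} proved that among $2D+j$ unit vectors some inner product is at least $((8j/27+1)^{1/3}-1)/(2D+j)$.
He noted that codes of Sidel'nikov \cite{Si} attain this order when $j$ is proportional to $D$.

Let $r$ be the residual of Definition \ref{def:res}, and let $j\le D$.
If all points are equidistant from their centroid, Balla's theorem shows that $r$ has order at least $j^{1/3}$.
We shall see that this is false for general clusters.
For these, discarding outlying points and then applying his theorem gives only the order $j^{4/3}/D$.
This is sharp when $j$ is proportional to $D$, but says nothing when $j\le D^{3/4}$.
We raise it to $j^{2/3}/D^{1/3}$, find the true order for $j\le D^{5/8}$ and at $j=D^{7/8}$, and find the leading constant for $j\le D^{1/2+o(1)}$.

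Bounding a rank through the traces of a matrix and of its cube is the method of Rosenfeld \cite{Ro} and of Bezdek and L\'angi \cite{BL}.
Polyanskii \cite{Po} applied it, for a different problem, to the matrix called $E$ below.
Section \ref{sec:barrier} adapts this method.

\section{Cluster Residual}\label{sec:res}

Throughout, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.
We write $\one$ for the all-ones vector, $J=\one\one^T$, and $t_+=\max(t,0)$.
The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the Schatten norm, so $\|\cdot\|_2$ is the Frobenius norm.

\begin{definition}\label{def:sep}
Let $\Gamma$ have $k\ge2$ clusters of at least two points each, and put $\beta=2Q(\Gamma)-(n-k-1)\sigma^2$.
Then $\Gamma$ is a \emph{residual separation} if $\gamma^2\sigma^2>\kappa\beta$.
\end{definition}

Here $\kappa=2$ in \cite{K22} and $\kappa=1$ in \cite{K23}. Our results hold for both values.
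It is convenient to scale the data so that $\sigma^2=2$.

\begin{definition}\label{def:res}
A \emph{packing} is a set $C=\{x_1,\dots,x_m\}\subset\R^D$ with all squared distances at least $2$.
Put $E_{ii}=0$ and $E_{il}=\frac12|x_i-x_l|^2-1\ge0$ for $i\ne l$.
The \emph{residual} of $C$ is
\[
r(C)=Q(\{C\})-(m-1)=\frac1m\sum_{i,l}E_{il}.
\]
Its minimum over $m$-point packings in $\R^D$ is denoted by $r(m,D)$.
\end{definition}

The minimum exists, because centred packings of bounded residual form a compact set.

\begin{theorem}\label{th:red}
A residual separation in $\R^D$ with cluster sizes $n_1,\dots,n_k$ and relative gap $\gamma$ exists if and only if
$\gamma^2>\kappa\bigl(1+\sum_i r(n_i,D)\bigr)$.
\end{theorem}
\begin{proof}
When $\sigma^2=2$ we have $\beta/\sigma^2=1+\sum_i r(C_i)$, which proves necessity.
Conversely, take optimal packings $C_i$, each containing the origin.
Each has two points at squared distance $2$, since otherwise it could be shrunk.
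Translate $C_i$ by $it\,\e_1$.
The least distance between clusters is continuous in $t$, vanishes at $t=0$ and is unbounded.
So it equals $\gamma\sqrt2$ for some $t$.
As $\gamma>1$, the resulting dataset has $\sigma^2=2$ and is a residual separation.
\end{proof}

\begin{theorem}\label{th:small}
For $m\ge3$ we have $r(m,D)\ge 2(m-D-1)/(m-2)$.
For $D\le m\le2D$ we have $r(m,D)\le2(m-D)/m$.
In particular, if $D\ge2$, then $r(2D,D)=1$, and $r(m,D)\ge1$ for $m\ge2D$.
\end{theorem}
\begin{proof}
The vectors $w\in\R^m$ with $\sum w_i=0$ and $\sum w_ix_i=0$ form a space of dimension at least $m-D-1$.
They satisfy $\sum_{i,l}w_iw_l|x_i-x_l|^2=0$, that is, $w^TEw=|w|^2$.
Let $P$ be the orthogonal projection onto this space.
As $P\one=0$, we have $4P_{il}\le|P(\e_i+\e_l)|^2\le2-4/m$ for $i\ne l$. Hence
\[
m-D-1\le\tr(PE)\le\Bigl(\frac12-\frac1m\Bigr)m\,r(C).
\]
For the upper bound take $\e_1,\dots,\e_D,-\e_1,\dots,-\e_{m-D}$.
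\end{proof}

Beyond $2D$ points it is easier to work with inner products.

\begin{definition}
A \emph{family} is a finite list of vectors $x_i$ of norm at most $1$, with \emph{weights} $u_i\ge0$ such that $\ip{x_i}{x_l}\le u_i+u_l$ for $i\ne l$.
It is a \emph{unit family} if all norms equal $1$.
Its \emph{matrix} $A$ has $A_{ii}=0$ and $A_{il}=-\ip{x_i}{x_l}$ for $i\neq l$.
The letter $U$ always denotes a number with $U\ge1$ and $U\ge\sum u_i$.
\end{definition}

The matrix $I-A$ is a Gram matrix plus a non-negative diagonal, so all eigenvalues of $A$ are at most $1$.
For a unit family of $a$ vectors in $\R^D$, at least $a-D$ of them equal $1$.

\begin{lemma}\label{le:fam}
(i) An $m$-point packing $C\subset\R^D$ yields a unit family of $m$ vectors in $\R^{D+1}$ with weights $u_i=\frac1m\sum_lE_{il}$, whose sum is $r(C)$.
Moreover, $\sum_{i,l\in H}E_{il}\le|H|(1+2r(C))$ for every index set $H$.

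(ii) If there is a unit family of $m$ vectors in $\R^D$ with all $u_i\le1/4$, then $r(m,D)\le1+4\sum u_i$.
\end{lemma}
\begin{proof}
(i) Write $r=r(C)$. The centred points have Gram matrix
\[
(I-J/m)(I-E)(I-J/m)=I-E+u\one^T+\one u^T-\tfrac{1+r}mJ .
\]
Append the coordinate $\sqrt{(1+r)/m}$ to each of them.
The Gram matrix becomes $I-E+u\one^T+\one u^T$.
All norms are now at least $1$, so normalizing gives the family.
The entries of this Gram matrix over $H\times H$ have a non-negative sum, which is the second claim.

(ii) Multiply $x_i$ by $\sqrt{1+4u_i}\le\sqrt2$.
The squared distances are then at least $2+4(u_i+u_l)-4(u_i+u_l)=2$.
The value of $Q$ is at most the sum of the squared norms, which is $m+4\sum u_i$.
\end{proof}

\section{Half-Dimension Barrier}\label{sec:barrier}

\begin{lemma}\label{le:cube}
The matrix of a family of $a$ vectors satisfies $\tr A^3\ge-O\bigl(U(1+a|u|^2)\bigr)$.
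\end{lemma}
\begin{proof}
Put $T=u\one^T+\one u^T$, $h=\sqrt a\,|u|$ and $U_0=\sum u_i\le\min(U,h)$.
The non-zero eigenvalues of $T$ are among $U_0\pm h$, and its rank is at most $2$.
So $\|T\|\le2h$, $\tr T^2\le4h^2$ and $\tr T^3\le8Uh^2$.
The matrix $A+T$ has non-negative entries, hence
\begin{equation}\label{eq:cube}
0\le\tr(A+T)^3=\tr A^3+3\tr A^2T+3\tr AT^2+\tr T^3 .
\end{equation}
Since $F=I-A$ is positive semidefinite, $\tr AT^2\le\tr T^2$.

It remains to bound $\tr A^2T=2\,\one^T(I-F)^2u$.
By the Perron--Frobenius theorem, $\|A+T\|$ is the largest eigenvalue of $A+T$, which is at most $1+2h$.
Thus $\|F\|\le2+4h$.
Entrywise $F\le I+T$, so $\one^TF\one\le3Ua$ and $u^TFu\le3U|u|^2$.
The Cauchy--Schwarz inequality gives $|\one^TFu|\le3Uh$ and $|\one^TF^2u|\le3Uh\|F\|$.
Therefore $\tr A^2T=O(U(1+h^2))$, and \eqref{eq:cube} gives the claim.
\end{proof}

\begin{theorem}\label{th:barrier}
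If $m>2D$, then $m-2D=O\bigl(r(m,D)^{3/2}\sqrt m\bigr)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{le:fam}(i) to an optimal packing, with $U=r(m,D)\ge1$.
Discard the vectors of weight above $(Um)^{-1/2}$. There are at most $U^{3/2}\sqrt m$ of them.
The remaining $a$ vectors have $a|u|^2\le\sqrt{Um}$, so $\tr A^3\ge-O(U^{3/2}\sqrt m)$.
The polynomial $2+3t-t^3=(1+t)^2(2-t)$ is non-negative for $t\le1$ and equals $4$ at $t=1$.
Summing it over the eigenvalues of $A$ gives
\[
4(a-D-1)\le2a-\tr A^3\le2a+O(U^{3/2}\sqrt m).\qedhere
\]
\end{proof}

\section{Narrow Gap Constructions}\label{sec:con}

The first construction places additional points over the facets of a cross-polytope.

\begin{theorem}\label{th:had}
For $0\le j\le D$ we have $r(2D+j,D)\le1+(2+o(1))\,j/\sqrt D$, uniformly in $j$ as $D\to\infty$.
\end{theorem}
\begin{proof}
Kronecker products give Hadamard matrices of all orders $2^a12^b$.
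Let $D_0$ be the largest such order not exceeding $D$.
Then $D_0>D/2$, and $D_0/D\to1$ because $\log12/\log2$ is irrational.
Let $t>0$ solve $D_0t^2=1+2t$, so that $t\sim D^{-1/2}$.
Choose $j$ vectors among the rows of the Hadamard matrix and their negatives.
Multiply them by $t$, pad them with zeros, and add the points $\pm\e_1,\dots,\pm\e_D$.

The chosen vectors have squared norm $1+2t$, non-positive mutual inner products, and coordinates of absolute value at most $t$.
So we obtain a packing whose squared norms sum to $2D+j+2jt$. Its residual is at most $1+2jt$.
\end{proof}

For larger $j$ it pays to abandon the cross-polytope.
We replace it by two orthonormal bases, which have a larger residual but leave deeper holes.
The construction uses the squaring map of a finite field, the classical planar function of \cite{DO}.

\begin{theorem}\label{th:alg}
For $1\le j\le D^{7/8}$ we have $r(2D+j,D)=O(j^{2/7})$.
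For $1\le j\le D/16$ we have $r(2D+j,D)=O(j^{1/3})$.
\end{theorem}
\begin{proof}
Let $q$ be an odd prime and $p\in\{1,2\}$.
We need a map $\Phi:\F_q^2\to\F_q^p$ such that $b\cdot\Phi$ is a non-degenerate quadratic form for every $b\ne0$, and is anisotropic for at least half of these $b$.
For $p=1$ take any anisotropic form.
For $p=2$ take squaring in $\F_{q^2}$.
The forms are then $\lambda(x^2)$, for non-zero $\F_q$-linear functionals $\lambda$.
Such a form is non-degenerate, and it is anisotropic when $\ker\lambda$ contains no non-zero square.
This holds for half of the lines through $0$, since every element of $\F_q$ is a square in $\F_{q^2}$.

\emph{The two bases.}
Let $V=\F_q^2\times\F_q^p$, and define an operator on $\R^V$ by
\[
(Rf)(g)=\frac1q\sum_{x\in\F_q^2}f\bigl(g+(x,\Phi(x))\bigr).
\]
The additive character indexed by $(a,b)\in V$ is an eigenvector of $R$.
Its eigenvalue is $q$ if $(a,b)=0$, and $0$ if $b=0$ and $a\ne0$.
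If $b\ne0$, it is a normalized quadratic Gauss sum and has modulus $1$.
Let $\Pi$ be the operator that averages over the last $p$ coordinates; it projects onto the characters with $b=0$.
Then all eigenvalues of
\[
L=q^{-1-p}J-R-\Pi
\]
have modulus $1$, and the characters form an orthogonal eigenbasis.
So $L$ is a real orthogonal matrix. Its entries are at most $q^{-1-p}$.
Take the standard basis of $\R^V$ and the rows of $L$, each with weight $q^{-1-p}$.
This is a unit family of $2|V|$ vectors with total weight $2q$.

\emph{The holes.}
Consider the affine hyperplanes $H=\{g\in V:(a,b)\cdot g=c\}$ for which $b\cdot\Phi$ is anisotropic.
There are at least $q^3(q^p-1)/(2(q-1))\ge|V|/2$ of them.
Put $f_H=q^{-1}\one-\one_H$. Then $|f_H|^2=q^p(q-1)$ and $Jf_H=\Pi f_H=0$.
For $H\ne H'$ we have $\ip{f_H}{f_{H'}}=|H\cap H'|-|V|/q^2\le0$.

An anisotropic binary form takes each value at most $q+1$ times.
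By completing the square, the same is true of $a\cdot x+b\cdot\Phi(x)$.
Hence, entrywise,
\[
Lf_H=-Rf_H\le-1+\frac{q+1}q=\frac1q .
\]
Also $f_H\le1/q$ entrywise.
So the unit vectors $f_H/|f_H|$ can be added to the family, each with weight $2q^{-(p+3)/2}\le1/4$.

\emph{The count.}
Suppose $2j\le q^{2+p}\le D$.
Add $j$ of these vectors, and add $\pm\e_i$ with weight $0$ in each of the $D-|V|$ unused coordinates.
Lemma \ref{le:fam}(ii) gives
\[
r(2D+j,D)\le1+8q+8jq^{-(p+3)/2}.
\]
For large $j$, Bertrand's postulate lets us take $p=2$ and $\frac12j^{2/7}\le q\le j^{2/7}$ for the first claim.
For the second we take $p=1$ and $2j\le q^3\le16j$.
Bounded values of $j$ are covered by the construction of Theorem \ref{th:had}.
\end{proof}

We use the second claim only when $j$ is proportional to $D$. There it can also be derived from the codes of \cite{Si}.

\section{Antipodal Cluster Structure}\label{sec:anti}

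We now prove that Theorem \ref{th:had} is optimal for moderate $j$.
We show first that a family of small weight with about $2D$ vectors consists mostly of almost antipodal pairs.
These pairs form an approximate cross-polytope, and each surplus vector must then pay a weight of about $D^{-1/2}$.

\begin{definition}
Let $X$ be a unit family with matrix $A$.
The \emph{defect} of $x_i$ is $\zeta_i=1-\max_lA_{il}\in[0,1]$.
We put $s(X)=\sum_i\zeta_i$, and we let $\psi(X)$ be the sum of $t_+^2$ over the eigenvalues $t$ of $A$.
\end{definition}

Passing to a subfamily can only increase the defect of a remaining vector.
In $\R^D$ we have $\psi(X)\ge|X|-D$.

\begin{lemma}\label{le:stab}
Let $Y$ be a unit family of $a$ vectors, and let $0<\eta\le1$.

(i) $\psi(Y)\le a/2-s(Y)/16+2\eta a+O((U/\eta)^5)$.

(ii) For every orthogonal projection $P$ of rank $b$ and every odd $p\ge1$,
\[
\sum_{y\in Y}|Py|^2\le2b+(\eta+1/p)\,a+2(6U/\eta)^p .
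\]
\end{lemma}
\begin{proof}
Discard the at most $\eta a$ vectors of weight above $U/(\eta a)$.
Let $Y'$ be the remaining family and $A$ its matrix.
Put $\alpha=\min(1,2U/(\eta a))$ and $h=3U/\eta\ge1+\alpha a$.
The matrix $N=A+\alpha J$ has non-negative entries, so its spectrum lies in $[-h,h]$ by the Perron--Frobenius theorem.
The spectrum of $A$ lies in $[-2h,1]$ and interlaces that of $N$.
The total variation of $t^p$ on $[-2h,h]$ therefore bounds the difference of traces:
\begin{equation}\label{eq:mom}
|\tr A^p-\tr N^p|\le2(2h)^p,\qquad\text{and hence}\qquad\tr A^p\ge-2(2h)^p ,
\end{equation}
for every integer $p\ge1$.

(i) Let $g(t)=2-3t^2+t^4$, $\nu_i=\sum_lN_{il}^2$ and $w_i=\zeta_i-3\alpha$, with defects taken in $Y'$.
Then $N_{il}^2\le(1-\zeta_i+\alpha)^2\le1-w_i$.
In $\tr N^4$ keep only the closed walks $(i,l,i',l')$ with $i=i'$ or $l=l'$. This gives
\[
\tr N^4\ge2\sum_i\nu_i^2-\sum_{i,l}N_{il}^4\ge\sum_i\bigl(2\nu_i^2-\nu_i(1-w_i)\bigr).
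\]
Consequently, using $w_i^2\le\zeta_i+9\alpha$ in the last step,
\begin{equation}\label{eq:g}
\tr g(N)\ge\sum_i\bigl(2(1-\nu_i)^2+\nu_iw_i\bigr)\ge\sum_i\Bigl(w_i-\frac{w_i^2}8\Bigr)\ge\frac78s(Y')-5\alpha a .
\end{equation}
For $t\le1$ we have
\[
12t_+^2\le3(1+t)^2\le(1+t)^2\bigl(3+(1-t)(1+t^2)\bigr)=6+7t-t^5-g(t).
\]
Sum this over the eigenvalues of $A$, and use $\tr A=0$, \eqref{eq:mom} and \eqref{eq:g}. We obtain
\[
12\psi(Y')\le6a-\tfrac78s(Y')+O(h^5).
\]
Removing one vector lowers $s$ by at most $1$.
By Cauchy interlacing it also lowers $\psi$ by at most $1$. This proves (i).

(ii) The non-zero eigenvalues of $\sum_{y\in Y'}yy^T$ are those of $I-A$.
Hence $\sum_{Y'}|Py|^2\le2b+\sum_t(-1-t)_+$, where $t$ runs over the eigenvalues of $A$.
For odd $p$ and $t\le1$, Bernoulli's inequality gives $(-1-t)_+\le(1-t^p)/p$.
Now apply \eqref{eq:mom}, and add $\eta a$ for the discarded vectors.
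\end{proof}

\begin{lemma}\label{le:Z}
For a family of at most $3D$ vectors $z_i$ with weights at most $D^{-1/2}$,
\[
\Bigl\|\sum_iz_iz_i^T\Bigr\|_3^3=O\Bigl(\sum_i|z_i|^6+U^3D^{1/4}\Bigr).
\]
\end{lemma}
\begin{proof}
Split the family at weight $D^{-3/4}$. By the triangle inequality it suffices to treat each part.
The lower part has $a\le3D$ vectors and $|u|^2\le UD^{-3/4}$.
The upper part has $a\le UD^{3/4}$ vectors and $|u|^2\le UD^{-1/2}$.
In both cases Lemma \ref{le:cube} gives $\tr A^3\ge-O(U^3D^{1/4})$.

The Gram matrix of the part is $\Delta-A$, where $\Delta=\operatorname{diag}(|z_i|^2)$.
It is positive semidefinite, so by Weyl's inequality the cubes of the positive eigenvalues of $A$ sum to at most $\tr\Delta^3$.
Thus $\|A\|_3^3\le2\tr\Delta^3-\tr A^3$.
Finally, $\|\sum z_iz_i^T\|_3=\|\Delta-A\|_3\le\|\Delta\|_3+\|A\|_3$.
\end{proof}

The next three lemmas share the following setting.
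Let $D\ge16$, and let $X$ be a unit family of at most $3D$ vectors in $\R^D$ with weights at most $D^{-1/2}$.
For $0<\eps\le1/10$ put
\[
s=s(X),\qquad W=U\sqrt D,\qquad M=s+W+\eps^{-6}U^3D^{1/4}.
\]
Call a vector \emph{light} if its weight is at most $\eps D^{-1/2}$, and \emph{heavy} otherwise.
There are at most $W/\eps$ heavy vectors.

Call two vectors \emph{partners} if their inner product is at most $-0.9$.
No vector has two partners $x,y$: this would give $|x+y|\ge1.8$, whereas $\ip xy\le1/2$ gives $|x+y|\le\sqrt3$.
So partners have equal defects, and a vector without a partner has defect above $1/10$.

Partition $X$ into \emph{blocks}. Two light partners form one block, and every other vector is a block by itself.
A block of two vectors is \emph{tight} if their defect is at most $\eps^3$.
Let $Y$ consist of the vectors outside the tight blocks. Then
\begin{equation}\label{eq:Y}
|Y|\le s/\eps^3+2W/\eps\le M/\eps^3 .
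\end{equation}
Let $z_B$ be the mean of the vectors in a block $B$, and let $u_B$ be the mean of their weights.
The vectors $z_B$ with the weights $u_B$ form a family.

\begin{lemma}\label{le:dec}
(i) The sum of $\ip{z_B}{z_{B'}}^2$ over tight blocks $B$ and all blocks $B'$ is $O(\eps M)$.

(ii) The sum of $\ip{x_i}{x_l}^2$ over $x_i$ in a tight block and $x_l$ outside that block is $O(\eps M+W)$.
If only light $x_l$ are counted, it is $O(\eps M)$.
\end{lemma}
\begin{proof}
(i) Let $Z=\sum_Bz_Bz_B^T$, and let $Z_0$ be the same sum over the tight blocks.
A block of two vectors with defect $\zeta$ has $|z_B|^2=\zeta/2$.
A vector that is a block by itself has defect above $1/10$, or is heavy, or has a heavy partner.
So $\tr Z\le10s+2W/\eps=O(M/\eps)$.
Lemma \ref{le:Z} gives $\tr Z^3=O(M/\eps)$ and $\tr Z_0^3=O(\eps^6M)$.
Since $\tr Z^{3/2}\le\tr Z+\tr Z^3$, H\"older's inequality bounds the sum in question:
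\[
\tr(Z_0Z)\le\|Z_0\|_3\|Z\|_{3/2}=O\bigl((\eps^6M)^{1/3}(M/\eps)^{2/3}\bigr)=O(\eps M).
\]

(ii) Let $B\ne B'$.
The numbers $u_i+u_l-\ip{x_i}{x_l}$, for $x_i\in B$ and $x_l\in B'$, are non-negative.
There are at most four of them, and their mean is $u_B+u_{B'}-\ip{z_B}{z_{B'}}$. Hence
\[
|\ip{x_i}{x_l}|\le4\bigl(u_B+u_{B'}+|\ip{z_B}{z_{B'}}|\bigr).
\]
The sum of $(u_B+u_{B'})^2$ over all pairs of blocks is $O(DU\max_Bu_B)=O(W)$.
Over the blocks made of light vectors it is $O(\eps W)$.
Now apply (i).
\end{proof}

\begin{lemma}\label{le:order}
We have $|X|+s/16\le2D+O(W+U^5)$.
\end{lemma}
\begin{proof}
Let $A$ be the matrix of $X$.
Let $A'$ be its block-diagonal part for the partition of $X$ into $Y$ and the individual tight blocks.
Write $\delta(\cdot)$ for the Frobenius distance to the positive semidefinite cone, so that $\psi(X)=\|A\|_2^2-\delta(A)^2$.
Taking the block-diagonal part is a contraction that preserves this cone. Hence $\delta(A')\le\delta(A)$, and
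\[
|X|-D\le\psi(X)\le\bigl(\|A'\|_2^2-\delta(A')^2\bigr)+\|A-A'\|_2^2 .
\]
The last term is $O(\eps M+W)$ by Lemma \ref{le:dec}(ii).
The bracket is $\psi(Y)$ plus the values of $\psi$ on the tight blocks.
A tight block with defect $\zeta$ contributes $(1-\zeta)^2\le1-\zeta$.
To $Y$ we apply Lemma \ref{le:stab}(i) with $\eta=\eps^4$, together with \eqref{eq:Y}. This gives
\[
|X|-D\le\frac{|X|}2-\frac s{16}+O\bigl(\eps M+W+\eps^{-20}U^5\bigr).
\]
Fix $\eps$ as an absolute constant so small that the coefficient of $s$ in the error term is at most $1/32$.
Since $U^3D^{1/4}=\sqrt{WU^5}\le W+U^5$, the claim follows.
\end{proof}

\begin{theorem}\label{th:order}
Let $D\ge16$, $0\le j\le D$ and $r=r(2D+j,D)$. Then $j=O(r\sqrt D+r^5)$.
In particular,
\[
r(2D+j,D)=\Theta\bigl(1+j/\sqrt D\bigr)\qquad\text{for }0\le j\le D^{5/8}.
\]
\end{theorem}
\begin{proof}
Take the family of Lemma \ref{le:fam}(i), with $U=r\ge1$.
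Discard the at most $r\sqrt{D+1}$ vectors of weight above $(D+1)^{-1/2}$, and apply Lemma \ref{le:order} in dimension $D+1$.
This gives the first claim.

Now let $j\le D^{5/8}$.
If $r\ge D^{1/8}$, then $r\ge j/\sqrt D$.
Otherwise $r^5\le r\sqrt D$, so $j=O(r\sqrt D)$.
The matching upper bound on $r$ is Theorem \ref{th:had}.
\end{proof}

To find the constant we return to the shared setting.

\begin{lemma}\label{le:sharp}
Fix $\eps$ and put $\theta=\eps^{1/3}$.
Suppose that $U=D^{o(1)}$ and $|X|\ge2D-W-2$.
Then, for all sufficiently large $D$,
\[
|X|-2D\le\sqrt D\sum_{x_l\text{ heavy}}u_l+O(\theta W).
\]
\end{lemma}
\begin{proof}
For large $D$, Lemma \ref{le:order} gives $s=O(W)$, and so $M=O(W)$. Also $W\le D$.

Let $n_0$ be the number of tight blocks.
Write the two vectors of a tight block as $z_B\pm v_B$.
If their defect is $\zeta$, then $|v_B|^2=1-\zeta/2$.
Together with Lemma \ref{le:dec}(ii), this shows that the Gram matrix of the $v_B$ is at squared Frobenius distance $O(\eps W)$ from $I$.
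So at most $O(\eps W/\theta^2)=O(\theta W)$ of its eigenvalues are below $1-\theta$.

Let $P$ be the spectral projection of $\sum v_Bv_B^T$ for the interval $[1-\theta,\infty)$.
Its rank is at least $n_0-O(\theta W)$, and in particular $n_0\le(1+O(\theta))D$.
As $\theta<1/2$, every vector $y$ satisfies
\[
|Py|^2\le(1+2\theta)\sum_{B\text{ tight}}\ip{v_B}y^2 .
\]
By Lemma \ref{le:dec}(ii), the light vectors of $Y$ contribute $O(\eps W)$ to $\sum_Y|Py|^2$.

For a heavy $x_l$ we have $\ip{z_B\pm v_B}{x_l}\le u_l+2u_B$. Hence
\[
|\ip{v_B}{x_l}|\le u_l+\xi_{Bl},\qquad\text{where }\xi_{Bl}=2u_B+|\ip{z_B}{x_l}| .
\]
Each heavy vector is a block by itself.
So Lemma \ref{le:dec}(i) and the bound $u_B\le\eps D^{-1/2}$ give $\sum_{B,l}\xi_{Bl}^2=O(\eps W)$.
Using $(u+\xi)^2\le(1+\theta)u^2+(1+1/\theta)\xi^2$ and $Du_l^2\le\sqrt D\,u_l$, we obtain
\begin{equation}\label{eq:in}
\sum_{y\in Y}|Py|^2\le\sqrt D\sum_{x_l\text{ heavy}}u_l+O(\theta W).
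\end{equation}

Next apply Lemma \ref{le:stab}(ii) to $Y$ and $I-P$, with $\eta=\eps^4$ and a fixed odd $p\ge\eps^{-4}$.
The term $2(6U/\eta)^p$ is $D^{o(1)}$, so it is at most $\theta W$ for large $D$.
By \eqref{eq:Y},
\begin{equation}\label{eq:out}
\sum_{y\in Y}|(I-P)y|^2\le2(D-n_0)+O(\theta W).
\end{equation}
The left sides of \eqref{eq:in} and \eqref{eq:out} add up to $|Y|=|X|-2n_0$, which proves the lemma.
\end{proof}

\begin{theorem}\label{th:sharp}
If $D\to\infty$ and $0\le j\le D^{1/2+o(1)}$, then
\[
r(2D+j,D)=(1+o(1))\Bigl(1+\frac{2j}{\sqrt D}\Bigr).
\]
\end{theorem}
\begin{proof}
Put $m=2D+j$ and $r=r(m,D)$.
Theorem \ref{th:had} gives the upper bound, so $1\le r\le D^{o(1)}$.
Take an optimal packing and its family from Lemma \ref{le:fam}(i), with $U=r$.
Fix $\eps$ and let $H=\{i:u_i>\eps(D+1)^{-1/2}\}$. Then $|H|=o(D)$.

Discard the vectors with $u_i\sqrt{D+1}>1$.
Their number is at most $\sqrt{D+1}$ times their total weight.
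Lemma \ref{le:sharp} applies to the remaining vectors in dimension $D+1$.
Adding the discarded ones back, we get
\[
\sum_{i\in H}u_i\ge\frac{j-2}{\sqrt{D+1}}-O(\eps^{1/3}r).
\]
By the definition of the weights,
\[
mr=2m\sum_{i\in H}u_i-\sum_{i,l\in H}E_{il}+\sum_{i,l\notin H}E_{il}.
\]
The middle sum is $o(mr)$ by Lemma \ref{le:fam}(i).
The points outside $H$ form a packing of $(2+o(1))D$ points.
So the last sum is at least $(1-o(1))m$ by Theorem \ref{th:small}.
Hence $r\ge1+2j/\sqrt D-O(\eps^{1/3}r)-o(r)$.
As $\eps$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Least Embedding Dimension}\label{sec:dim}

\begin{theorem}\label{th:main}
Let $k\ge2$, $m\ge3$ and $\gamma^2=\kappa(1+k\rho)$ with $\rho>0$.
Let $D^*$ be the least dimension that admits a residual separation with $k$ clusters of $m$ points and relative gap $\gamma$.
Then the following hold, with $m\to\infty$ in (b)--(d).
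\begin{enumerate}
\item[(a)] If $\rho\le1$, then $|D^*-(1-\rho/2)m|\le1$.
\item[(b)] If $\rho>1$ is fixed, then $m/2-D^*=(\rho-1+o(1))\sqrt{m/32}$.
\item[(c)] If $2\le\rho\le m^{1/8}$, then $m/2-D^*=\Theta(\rho\sqrt m)$.
\item[(d)] If $\rho\ge1$, then $m/2-D^*\le O(\rho^{3/2}\sqrt m)$.
This order is attained at $\rho=m^{1/4}$ and at $\rho=m^{1/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{th:red}, $D^*$ is the least $D$ with $r(m,D)<\rho$.
The function $r(m,D)$ is non-increasing in $D$.
Below, $j=m-2D$, and $c>0$ is a sufficiently small constant.

(a) By Theorem \ref{th:small}, $D>(1-\rho/2)m-1$ is necessary and $D>(1-\rho/2)m$ is sufficient.

(b) For fixed $t\ge0$ and $D=\lfloor m/2-t\sqrt{m/32}\rfloor$ we have $2j/\sqrt D\to t$.
So $r(m,D)\to1+t$ by Theorem \ref{th:sharp}.
Take $t$ on either side of $\rho-1$.

(d) The bound is Theorem \ref{th:barrier}.
To attain it, apply Theorem \ref{th:alg} with $j\sim cm^{7/8}$ and with $j\sim cm$, respectively.

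(c) By (d), $D^*\ge m/3$ for large $m$.
Theorem \ref{th:order} then gives $m-2D^*\le O(\rho\sqrt m+\rho^5)=O(\rho\sqrt m)$.
Conversely, for $j\sim c\rho\sqrt m$ Theorem \ref{th:had} gives $r(m,D)<1+\rho/2\le\rho$.
\end{proof}

\section{Discussion}\label{sec:disc}

The two conditions of \cite{K22} can now be compared.
Variational separability needs a relative gap of order at least $\sqrt{km}$ in every dimension.
For residual separability the narrowest gap has order $\sqrt k$ in dimension $m/2$.
In dimension $0.49m$ it already has order $\sqrt k\,m^{1/6}$.
For fixed $k$, a gap independent of $m$ is possible exactly when $D\ge m/2-O(\sqrt m)$.

Consequently, no better embedding method can remove the high dimension while keeping the gap narrow.
A map of distortion $\Lambda$ multiplies the relative gap by at most $\Lambda$.
Suppose that $\Lambda\gamma=o(\sqrt k\,m^{1/6})$ and that the image is a residual separation.
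Then Theorem \ref{th:main} forces the image to have dimension at least $(1/2-o(1))m$.
By contrast, variational separability with a constant factor to spare survives a Johnson--Lindenstrauss map \cite{JL} into dimension $O(\log n)$.

These are limits of residual separability as a certificate.
A partition that fails the condition may still be optimal for $k$-means.

\section{Conclusions}\label{sec:concl}

Under residual separability, a wider gap buys a lower dimension cheaply until the dimension reaches half the cluster size.
Just past that point, a cross-polytope with points placed over its facets is an asymptotically optimal cluster.
It remains optimal up to a constant factor for up to $D^{5/8}$ additional points.

We have not determined the order of $r(2D+j,D)$ for all $j\le D$.
Above $D^{5/8}$, our bounds match only when $j$ has order $D^{7/8}$ or order $D$.
Theorem \ref{th:alg} shows that the law $1+j/\sqrt D$ fails once $j$ is much larger than $D^{7/10}$.
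Locating its breakdown between the exponents $5/8$ and $7/10$ remains open.

\end{document}
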